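# Necessary conditions for convergence of sequential Loopy Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the spectral radius condition $\rho(A)<1$ of Mooij and Kappen can be relaxed if Loopy Belief Propagation is to converge for every update order. We consider binary variables with pairwise interactions of arbitrary signs. When both types of factor graph messages are stored, we construct one round-robin order that converges from all initial messages if and only if the Gibbs measure on the computation tree is unique. Without local evidence this means $\rho(A)\le 1$, however frustrated the model is. When only factor-to-variable messages are stored and there is no local evidence, global convergence under all fair sequential schedules still forces $\rho(A)\le 2$. The constant 2 can be replaced by 1 on square grids, but not in general.

## 1 Introduction

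Loopy Belief Propagation (LBP) approximates the marginals of a graphical model by iterating local message updates, and the iteration need not converge. A standard guarantee is due to Mooij and Kappen [1, 2] (see also [5]). It requires $\rho(A)<1$, where $A$ is a nonnegative matrix that records the strength of each interaction and ignores its sign.

The condition is sharp for binary (anti-)ferromagnets without local evidence [3]. For mixed signs it looks wasteful, since parallel LBP converges well beyond it in the experiments of [1]. Sequential updates are commonly found to converge even more often [6], and [1] leaves open how the condition changes for them.

In this work we show that the signs are of little or no help in a guarantee that covers all update orders. We mainly treat binary variables with pairwise interactions. Messages are always updated one at a time from the currently stored values, without damping or communication delays.

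For the usual Sum-Product algorithm, which stores messages in both directions between variables and factors, we give an explicit worst order. It converges from all initial messages exactly when the computation tree has a unique Gibbs measure, which is a converse to the theorem of Tatikonda and Jordan [4]. Hence $\rho(A)\le1$ is necessary and sufficient for convergence under all orders and all local evidence (Section 3).

If the variable-to-factor messages are eliminated, the threshold for global convergence under all fair schedules and all local evidence can rise, but by a factor of at most 2 (Section 4). Section 5 extends the construction of Section 3 to a class of non-binary models that includes Potts models.

## 2 Background

### 2.1 Graphical model

Let $G=(V,E)$ be a finite connected simple graph with $V=\{1,\dots,|V|\}$, and let $N_i$ be the set of neighbours of $i$. Until Section 5 the variables are $x_i\in\{-1,+1\}$ and

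$$P(x)\propto\exp\Big(\sum_{\{i,j\}\in E}J_{ij}x_ix_j+\sum_{i\in V}\theta_ix_i\Big),\qquad J_{ij}\neq0 .$$

An edge is *attractive* if $J_{ij}>0$ and *repulsive* otherwise. *Flipping* $i$ means substituting $-x_i$ for $x_i$. This changes the signs of $\theta_i$ and of the couplings at $i$, and has no effect on convergence.

Let $D$ be the set of directed edges, or *arcs*. The *inputs* of $e=(j\to i)$ are the arcs $k\to j$ with $k\in N_j\setminus i$. We write $e'\prec e$ if $e'$ is an input of $e$. Note that $e\prec e'$ and $e'\prec e$ never both hold. We put $J_e:=J_{ij}$ and $t_e:=\tanh|J_e|$.

### 2.2 Loopy Belief Propagation and its schedules

Each arc $e=(j\to i)$ carries a message $h^e$ from $j$ to the factor $\{i,j\}$ and a message $\nu^e$ from that factor to $i$. Parameterized as half log-ratios, they have the updates

$$h^e\leftarrow H^e(\nu):=\theta_j+\sum_{e'\prec e}\nu^{e'},\qquad \nu^e\leftarrow\phi_e(h^e):=\operatorname{artanh}(\tanh J_e\tanh h^e).\tag{1}$$

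We call (1) *standard* LBP. *Condensed* LBP stores only $\nu$ and uses

$$\nu^e\leftarrow f^e(\nu):=\phi_e(H^e(\nu)).\tag{2}$$

*Parallel* LBP is the iteration of $f$. The function $\phi_e$ is odd, strictly monotone and bounded in modulus by $|J_e|$. Its derivative

$$\phi_e'(h)=\tanh J_e\cdot\frac{1-\tanh^2h}{1-t_e^2\tanh^2h}\tag{3}$$

has modulus at most $t_e$, with equality only at $h=0$.

A *schedule* is an infinite sequence of single-message updates. It is *fair* if every stored message occurs infinitely often. It is *round-robin* if it repeats one sweep in which every stored message occurs exactly once. It is *globally convergent* if all initial messages lead to the same fixed point.

### 2.3 The spectral radius condition

The matrix of [1] is

$$A_{ee'}:=t_e\,\mathbf 1[e'\prec e].\tag{4}$$

**Remark 2.1** Suppose $\rho(A)>1$. Repeatedly deleting leaves does not change $\rho(A)$ and produces the *core* of $G$. The core is not a cycle, because $t_e<1$. It is connected and has minimum degree at least 2, so its matrix (4) is irreducible [12].

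Messages leaving the core never influence it. Messages directed towards the core stay constant if we start them at their stationary values, which are zero if $\theta=0$. To exhibit a failure of convergence we may therefore work on the core.

## 3 Binary variables: standard LBP

### 3.1 Bounds on the messages

We use the interval recursion of [2, Section III-E]. Put $u_0^e=-\ell_0^e=|J_e|$, and let $[\ell_{n+1}^e,u_{n+1}^e]$ be the image of the box $[\ell_n,u_n]\subset\mathbb R^D$ under $f^e$. The boxes are nested, and their limit $[\ell,u]$ satisfies

$$(\ell^e,u^e)=\begin{cases}(f^e(\ell),f^e(u))&\text{if }J_e>0,\\ (f^e(u),f^e(\ell))&\text{if }J_e<0.\end{cases}\tag{5}$$

The *computation tree* is the universal cover of $G$, with the lifted couplings and fields. The next lemma collects essentially known facts.

**Lemma 3.1**

*(a) If $\ell=u$, every fair schedule of standard or condensed LBP is globally convergent.*

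*(b) We have $\ell=u$ if and only if the Gibbs measure on the computation tree is unique.*

*(c) If $\rho(A)\le1$, then $\ell=u$. If $\theta=0$, the converse holds.*

**Proof.** (a) Once each $\nu^e$ has been updated, $\nu$ stays in $[\ell_0,u_0]$. Suppose it stays in $[\ell_n,u_n]$ from some time on. After all stored $h^e$ and then all $\nu^e$ have been recomputed, it stays in $[\ell_{n+1},u_{n+1}]$.

(b) Root the tree at a copy of $i$ and clamp the spins at distance $n+1$. A clamped spin sends the message $\pm J_e$, and disjoint subtrees have disjoint boundaries. By induction, the largest possible magnetization of the root is $\tanh(\theta_i+\sum_{j}u_n^{j\to i})$, and the smallest is the same expression with $\ell_n$.

On a tree, flips make all edges attractive. The Gibbs measure is then unique exactly when the two extreme boundary conditions give the same limiting magnetization at every site, by the standard FKG argument [11, Section 4]. This is the condition $\ell=u$.

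(c) Let $\Delta=u-\ell\ge0$. By (3) and (5), $\Delta^e<(A\Delta)^e$ whenever $\Delta^e>0$. So $A\Delta\ge\lambda\Delta$ for some $\lambda>1$, and $\Delta\ne0$ implies $\rho(A)>1$.

Conversely, let $\theta=0$ and $\rho(A)>1$. A sufficiently small nonnegative eigenvector $v\neq0$ for $\rho(A)$ satisfies $v\le u_0$ and

$$|f^e(v)|>v^e\quad\text{whenever }v^e>0.\tag{6}$$

Since $\ell_n=-u_n$ and $u_{n+1}^e=|f^e(u_n)|$, monotonicity gives $u_n\ge v$ for all $n$. □

### 3.2 An order that cancels the signs

The corners $\ell$ and $u$ are in general not fixed points, because a repulsive arc takes its inputs from the opposite corner. We will make LBP alternate between the two corners. For this, information must cross attractive edges in an even number of sweeps and repulsive edges in an odd number.

Call an attractive arc $j\to i$ *ascending* if $j<i$ and *descending* if $j>i$. Let $\pi$ be the round-robin schedule with the following sweep, ties being broken in any fixed way.

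1. For each ascending arc $e=(j\to i)$, in order of increasing $j$, update $h^e$ and then $\nu^e$.
2. For each repulsive arc $e$, update $h^e$.
3. For each descending arc $e=(j\to i)$, in order of increasing $j$, update $\nu^e$ and then $h^e$.
4. For each repulsive arc $e$, update $\nu^e$.

This order depends only on $G$ and the signs of the couplings. Define the *lag* $d(e)$ to be 0 for ascending arcs, 1 for repulsive arcs and 2 for descending arcs. Then

$$\operatorname{sgn}J_e=(-1)^{d(e)}.\tag{7}$$

**Lemma 3.2** *Let $\nu_n$ be the value of $\nu$ at the end of stage 1 of sweep $n\ge1$. Then*

$$\nu_n^e=f^e(\nu_{n-d(e)})\qquad\text{for }n>d(e).\tag{8}$$

*If $(h,\nu)$ is the initial state, the remaining values are $\nu_1^e=\nu^e$ for $d(e)\ge1$ and $\nu_2^e=\phi_e(h^e)$ for $d(e)=2$.*

**Proof.** We claim that every $h^{j\to i}$ computed in sweep $n$ equals $H^{j\to i}(\nu_n)$.

- The inputs that change during stage 1 are ascending arcs $k\to j$. These have $k<j$, so they have already been treated.
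- During stage 2, $\nu$ does not change.
- The inputs that change during stage 3 are descending arcs $k\to j$. These have $k>j$, so they have not yet been treated.

This proves the claim. For an ascending arc, the new $h^e$ is converted into $\nu^e$ at once. For a repulsive arc it is converted in stage 4, and so appears in $\nu_{n+1}$. For a descending arc it is converted in stage 3 of the next sweep, and so appears in $\nu_{n+2}$. The starting values are read off in the same way. □

The ascending arcs form an acyclic graph, so (8) determines the whole sequence. "Induction along (8)" will mean induction on $n$ and, for fixed $n$, over the ascending arcs in the order of stage 1.

### 3.3 Necessary and sufficient conditions

**Theorem 3.1** *For standard LBP on a binary pairwise model with arbitrary couplings and fields, the following are equivalent:*

1. *the Gibbs measure on the computation tree is unique;*
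2. *every fair schedule is globally convergent;*
3. *under $\pi$, the messages converge from every initial state.*

*If these fail, $\pi$ has an orbit with a period of two sweeps on which the beliefs oscillate.*

**Proof.** Lemma 3.1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is trivial. If 1 fails, then $\ell\ne u$. Start $\pi$ from $\nu=u$ and $h=H(\ell)$. By (5) and (7), the sequence $u,\ell,u,\ell,\dots$ satisfies (8) and has the starting values of Lemma 3.2. It is therefore the sequence $\nu_1,\nu_2,\dots$. The magnetization $\tanh(\theta_i+\sum_j\nu_n^{j\to i})$ oscillates whenever $\ell^{j\to i}<u^{j\to i}$ for some $j$. □

Combining this with Lemma 3.1(c) gives:

**Corollary 3.1** *Fix couplings of arbitrary signs. If $\rho(A)\le1$, every fair schedule of standard LBP is globally convergent for all fields. If $\rho(A)>1$ and $\theta=0$, the round-robin schedule $\pi$ has an oscillating orbit.* □

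### 3.4 Typical initial messages

The failure does not depend on a careful choice of the initial state. We write $|B|$ for the entrywise modulus of a matrix $B$.

**Theorem 3.2** *Let $\nu_*$ be a fixed point of $f$ with $\rho(|f'(\nu_*)|)>1$. The initial states from which $\pi$ converges to $\nu_*$ form a Lebesgue null set.*

**Proof.** Let $\nu_n$ and $\tilde\nu_n$ be the trajectories from $(h,\nu)$ and $(h-c\mathbf 1,\nu+c\mathbf 1)$, where $c>0$. By Fubini's theorem, it suffices to show that they cannot both converge to $\nu_*$.

Put $y_n=(-1)^{n+1}(\tilde\nu_n-\nu_n)$. By Lemma 3.2, $y_n^e>0$ for $n\le d(e)$. For $n>d(e)$, equations (7) and (8) and the Mean Value Theorem give

$$y_n^e=\kappa_n^e\sum_{e'\prec e}y_{n-d(e)}^{e'},$$

where $\kappa_n^e>0$ is an intermediate value of $|\phi_e'|$. Hence $y_n\ge0$.

Let $w\geq0$ be an eigenvector of $|f'(\nu_*)|$ for its spectral radius. Each arc in the support of $w$ has an input in that support, so every $y_n$ is strictly positive there.

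Suppose both trajectories converge to $\nu_*$. Then there is an $n_0\ge2$ such that $\kappa_n^e\sum_{e'\prec e}w^{e'}\ge w^e$ for all $e$ and all $n>n_0$. Choose $\varepsilon>0$ with $y_n\ge\varepsilon w$ for $n=n_0-1,n_0$. Induction along (8) extends this bound to all later $n$, contradicting $y_n\to0$. □

For $\theta=0$ we have $|f'(0)|=A$. The next example shows that $\pi$ can fail where parallel LBP converges with a wide margin.

**Proposition 3.1** *Let $S$ be a Hadamard matrix of order $n\ge16$. On $K_{n,n}$ take $\tanh J_{ij}=tS_{ij}$, with*

$$\frac1{n-1}<t\le\frac1{3\sqrt n}.$$

*Then parallel LBP converges to a unique fixed point, for all fields and all initial messages. For $\theta=0$, the schedule $\pi$ fails to converge from almost every initial state.*

**Proof.** Let $g(h)\in(0,1]$ be the fraction in (3). We have $|g'|\le 0.77/(1-t^2)$, $|J_e|\le t/(1-t^2)$ and $t\le1/12$. So on the box $[\ell_0,u_0]$, which contains the image of $f$,

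$$g(H^{j\to i}(\nu))=g_j+\epsilon_{ji},\qquad g_j:=g\Big(\theta_j+\sum_k\nu^{k\to j}\Big),\qquad|\epsilon_{ji}|\le t .$$

For $v\in\mathbb R^D$ put $(\Sigma v)_j=\sum_kv^{k\to j}$ and $\tilde v=f'(\nu)v$. Then

$$\tilde v^{j\to i}=t\operatorname{sgn}(J_{ij})\,(g_j+\epsilon_{ji})\big((\Sigma v)_j-v^{i\to j}\big).$$

All degrees equal $n$, and the signed adjacency matrix has spectral norm $\sqrt n$. Therefore

$$\|\tilde v\|_2\le t\sqrt n\,\|\Sigma v\|_2+t\|v\|_2,\qquad \|\Sigma\tilde v\|_2\le(t\sqrt n+t^2n)\|\Sigma v\|_2+t\sqrt n\,\|v\|_2 .$$

Thus $f$ contracts the box by a factor $7/9$ in the norm $\|v\|_2+\|\Sigma v\|_2$.

For $\theta=0$, the only fixed point is then 0, so this is the only possible limit under $\pi$. Since $\rho(A)=(n-1)t>1$, Theorem 3.2 applies. □

## 4 Binary variables: condensed LBP

The order $\pi$ uses the variable-to-factor messages as memory. We now show that removing this memory gains at most a constant factor.

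### 4.1 Amplifying residuals

For a subgraph $G'$, we write $A'$ for its matrix (4).

**Lemma 4.1** *Let $\theta=0$. Suppose that $G$ has a subgraph $G'$ with $\rho(A')>1$ whose repulsive edges form a forest. Then some fair schedule of condensed LBP on $G$ is not globally convergent. It can be chosen with bounded gaps between the updates of each message.*

**Proof.** By Remark 2.1, applied to $G$ and to a component of $G'$, we may assume that $A$ and $A'$ are irreducible. Put $\sigma_e=\operatorname{sgn}J_e$ and define the *residual*

$$r^e=\sigma_e\big(f^e(\nu)-\nu^e\big).$$

Updating $e$ sets $r^e$ to zero and adds $\sigma_e\kappa r^e$ to each $r^g$ with $e\prec g$. Here $\kappa>0$ is an intermediate value of $|\phi_g'|$, which tends to $t_g$ as $\nu\to0$. In this limit the update acts on the residual as the linear map

$$P_er=r+r^ez_e,\qquad z_e:=(\sigma_eA-I)\mathbf 1_e,$$

where $\mathbf 1_e$ is the unit vector at $e$.

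*Step 1: every $r\ne0$ has an unbounded orbit under products of the $P_e$.* The vectors with bounded orbit form an invariant subspace $Z$. Suppose $Z\ne\{0\}$. If $r\in Z$ and $r^e\ne0$, then $z_e\in Z$. Since $z_e^g\ne0$ for $e\prec g$, irreducibility gives $z_e\in Z$ for all $e$.

Now retain only the coordinates and updates in $G'$; these form a closed system. Let $p,w>0$ be right and left eigenvectors of $A'$ for $\rho'=\rho(A')$. The restriction of $Z$ contains a nonzero nonnegative vector. If $G'$ has a repulsive arc $e$, take $-z_e$. Otherwise take $\sum_ep^ez_e$, which restricts to $(\rho'-1)p$.

Let $K$ be the closure of the orbits of this vector and of its negative. It is compact, symmetric and invariant. Choose $r\in K$ with $r\ge0$ maximizing $w\cdot r$; the maximum is positive. For an attractive arc $e$,

$$P_er\ge0\qquad\text{and}\qquad w\cdot P_er=w\cdot r+(\rho'-1)w^er^e .$$

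Hence $r$ vanishes on the attractive arcs.

The repulsive edges form a forest, so we can update all repulsive arcs once, each before its repulsive inputs. Each of them then still holds its original residual when it is updated, and the result is $-A'r$. So $A'r\in K$. But $A'r\geq0$ and $w\cdot A'r=\rho'\,w\cdot r$, which contradicts maximality.

*Step 2: all arcs can be updated, in at most $2|D|$ steps, without annihilating a nonzero residual.* This holds for both the linear and the true updates. If updating $e$ would give $r=0$, then $r^e\ne0$. In that case first update some $g$ with $e\prec g$. This makes $r^g=0$ and leaves $r^e$ unchanged. Updating $e$ now makes $r^g\ne0$.

*Step 3: the schedule.* By Steps 1 and 2, for each vector $r$ of norm 1 there is a finite word of updates, containing all arcs, whose linear map sends $r$ to a vector of norm greater than 3. By compactness, finitely many words suffice. By continuity, there is a ball $U$ around $\nu=0$ such that, at each point of $U$, one of these words at least doubles the norm of the true residual.

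Start at any point that is not fixed. Apply such a word whenever the state is in $U$, and apply Step 2 otherwise. The residual never vanishes and is bounded on $U$, so the state lies outside $U$ infinitely often. It therefore does not converge to the fixed point 0. □

### 4.2 Constructing a suitable subgraph

**Lemma 4.2** *If $\rho(A)>2$, then after suitable flips $G$ has a subgraph $G'$ with $\rho(A')\ge\rho(A)/2$ whose repulsive edges form a forest.*

**Proof.** Pass to the core. Put $s_e=t_e/\rho(A)<1/2$, let $w>0$ be a right Perron vector of $A$, and let $W_i=\sum_jw^{j\to i}$. The eigenvalue equation reads $w^{j\to i}=s_e(W_j-w^{i\to j})$. Solving it on each edge gives

$$w^{j\to i}=\frac{s_e(W_j-s_eW_i)}{1-s_e^2}.\tag{9}$$

For $e=\{i,j\}$, $0\le\tau<1$ and $Y\in\mathbb R^V$, define

$$q_e(\tau,Y):=\frac{2\tau Y_iY_j-\tau^2(Y_i^2+Y_j^2)}{1-\tau^2}=Y_i^2-\frac{(Y_i-\tau Y_j)^2}{1-\tau^2}.$$

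By (9), $q_e(s_e,W)=W_iw^{j\to i}+W_jw^{i\to j}$, so $\sum_{e\in E}q_e(s_e,W)=\sum_iW_i^2$.

We will find a subgraph of the required kind, with edge set $E'$, and weights $0<\tau_e\le2s_e$ such that

$$\sum_{e\in E'}q_e(\tau_e,W)\ge\sum_iW_i^2.\tag{10}$$

This suffices. The quadratic form $\sum_iY_i^2-\sum_{E'}q_e(z\tau_e,Y)$ is positive definite at $z=0$ but not at $z=1$. So its matrix has a null vector $Y\neq0$ for some $z\in(0,1]$. Define $v$ on the arcs of $G'$ by (9), with $z\tau_e$ and $Y$ in place of $s_e$ and $W$. The null vector equation says $Y_i=\sum_jv^{j\to i}$, and (9) gives $v^{j\to i}=z\tau_e(Y_j-v^{i\to j})$. Thus the matrix (4) of $G'$ with weights $z\tau_e\le2t_e/\rho(A)$ has the eigenvalue 1. Consequently $\rho(A')\ge\rho(A)/2$.

*Local quantities.* List the vertices by decreasing $W_i$, and assign each edge to its later endpoint. For an edge $e=\{i,j\}$ assigned to $i$, write $s=s_e$ and put

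$$m=\frac{w^{j\to i}}{W_i},\quad a=\frac{sW_j}{W_i},\quad \tau_e=\min\Big(2s,\frac{W_i}{W_j}\Big),\quad\gamma=\frac{q_e(s,W)}{W_i^2},\quad c=\frac{q_e(\tau_e,W)}{W_i^2}.$$

The values of $m$ at $i$ sum to at most 1. By (9), $1-a=(1-m)(1-s^2)$. Since $a\ge s$, this gives $s(1-m)\le m$, and so

$$m(2-m)\le\gamma=1-(1-m)^2(1-s^2)\le2m.\tag{11}$$

Call the edge *heavy* if $a>1/2$. Then $c=1$ and $1-m<2/3$.

Otherwise call it *light*. Then $m\le a\le1/2$ and $c=1-(1-2a)^2/(1-4s^2)$. Substitution gives

$$(1+m)c-2\gamma=\frac{2(1-2a)(2m-\gamma)}{1-4s^2}\ge0.\tag{12}$$

In both cases $c\ge\gamma>0$.

*Choosing the edges.* Treat the vertices in the listed order. At $i$, decide whether to flip $i$, and then keep all attractive edges assigned to $i$ and at most one repulsive one. Each vertex keeps at most one repulsive edge to an earlier vertex, so these edges form a forest.

For (10), it suffices that the kept values of $c$ at each vertex sum to at least $\sum\gamma$. Here and below, sums run over the edges assigned to that vertex. Two options are available.

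- (α) We can keep any three or fewer prescribed edges, by making at most one of them repulsive.
- (β) We can keep one prescribed edge $e_1$ and at least half the $c$-weight of the others. This suffices if $\sum(2\gamma-c)\le c_1$.

If there are at most three edges, keep them all. If there are at least two heavy edges, keep two of them; this suffices because $\sum\gamma\le2$ by (11). If no edge is heavy, let $e_1$ maximize $c$. Then (12) gives $\sum(2\gamma-c)\le\sum mc\le c_1$, and (β) applies.

There remains the case of exactly one heavy edge $e_1$. Put $\mu=1-m_1<2/3$ and $T=2\mu-\frac34\mu^2$. By (11),

$$\gamma_1\le1-\tfrac34\mu^2\qquad\text{and}\qquad\sum\gamma\le1+T.$$

Let $e_2,e_3$ be the light edges with the two largest values $c_2\ge c_3$. If $c_2+c_3\ge T$, use (α). Otherwise $m_2\le\frac34\mu$, since a larger $m_2$ would give $c_2\ge\frac43\gamma_2\ge\frac43m_2(2-m_2)>T$. By (12),

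$$\sum_{\text{light}}(2\gamma-c)\le m_2c_2+(\mu-m_2)c_3\le\tfrac34\mu c_2+\tfrac14\mu c_3\le\tfrac34\mu T\le\tfrac32\mu^2 .$$

Adding $2\gamma_1-c_1\le1-\frac32\mu^2$ shows that (β) applies. □

### 4.3 Necessary conditions

A graph is *3-degenerate* if its vertices can be listed so that each has at most three earlier neighbours. Square grids with free boundary are examples.

**Theorem 4.1** *Let $\theta=0$ and let the couplings have arbitrary signs. If every fair schedule of condensed LBP is globally convergent, then $\rho(A)\le2$.*

*If moreover $G$ is 3-degenerate, or is a periodic square grid with both sides at least 4, then every fair schedule is globally convergent if and only if $\rho(A)\le1$.*

**Proof.** The first statement follows from Lemmas 4.1 and 4.2. For the second, by Lemmas 3.1 and 4.1 it suffices to find flips after which all repulsive edges of $G$ form a forest.

In a 3-degenerate graph, flip each vertex in turn, if necessary, so that at most one edge to an earlier vertex is repulsive.

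In a periodic grid, fix a vertex $i$. List three of its neighbours first, and flip them so that their edges to $i$ are attractive. These three are pairwise non-adjacent, and removing them leaves a connected graph. List the vertices of that graph by decreasing distance from $i$ within it. Each vertex other than $i$ has a later neighbour, hence at most three earlier ones, and is treated as before. Finally, $i$ has at most one repulsive edge. □

### 4.4 The constant cannot be 1 in general

**Proposition 4.1** *On $K_6$, let $\tanh J_e=-t<0$ for all $e$, with $\rho(A)=4t\le1.0001$. For all fields, every fair schedule of condensed LBP is globally convergent.*

**Proof.** Choose a fixed point, which exists by Brouwer's theorem. Identify each update with its time $p$, and let $\Delta(p)$ be the deviation of the written value from the fixed point.

If $p$ updates $j\to i$ and $k\notin\{i,j\}$, let $pk$ be the last update of $k\to j$ before $p$. Iterating this defines words $pk_1\cdots k_n$ of *length* $n$. By fairness, for fixed $n$ these updates exist for large $p$ and tend to infinity with $p$. We have

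$$\Delta(p)=-\kappa\sum_k\Delta(pk),\qquad0<\kappa\le t,$$

with four terms in the sum.

Suppose that $M=\limsup|\Delta(p)|>0$. If $|\Delta(p)|\ge(1-\delta)M-o(1)$ with $\delta<1$, then each term satisfies

$$-\operatorname{sgn}(\Delta(p))\,\Delta(pk)\ge\Big(\frac{1-\delta}{t}-3\Big)M-o(1)\ge\big(1-4(\delta+10^{-4})\big)M-o(1).$$

Six iterations starting from $\delta=0$ give $\delta=0.546<1$. So there is an update $p$, of $j\to i$ say, for which the signs alternate along all words of length at most 6. Such words denote different updates if their lengths differ in parity. This yields the following rule.

(∗) *Let $q<q'$ be words of length at most 5 and of different parity. If they update arcs leaving the same vertex, and both read the input from $k$, then $q<q'k$.*

Indeed, otherwise $qk=q'k$.

Next we claim that if $q$ has length at most 2 and $qa<qb<qc$, then $qa<qca$. If not, we have $qab<qb$, $qbc<qc$ and $qca<qa$. Applying (∗) to these three inequalities gives $qab<qbc<qca<qab$, which is impossible.

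The claim, applied to $p$, gives vertices $a,c$ with $pa<q:=pca$. Name the three vertices outside $\{j,a,c\}$ so that $qa'<qb'<qc'$. The claim, applied to $q$, gives $qa'<qc'a'$. Applying (∗) to $pa<q$ and to $qa'<qc'a'$, we get

$$pa<qa'<q':=qc'a'j .$$

The word $q'$ has length 5 and updates $j\to a'$. Both $q'$ and $p$ read $a\to j$, and $q'<p$. So (∗) gives $q'<pa$, a contradiction. Hence $M=0$. □

For $1<4t\le1.0001$ and $\theta=0$, condensed LBP on this model converges under every fair schedule, while standard LBP oscillates under $\pi$.

## 5 Larger domains

For positive pair-potentials on arbitrary finite domains, the condition of [1] is $\rho(A)<1$, with $t_e$ in (4) replaced by

$$N(\psi^{ij})=\max_{\alpha\ne\alpha',\,\beta\ne\beta'}\tanh\Big(\frac14\log\frac{\psi^{ij}_{\alpha\beta}\,\psi^{ij}_{\alpha'\beta'}}{\psi^{ij}_{\alpha'\beta}\,\psi^{ij}_{\alpha\beta'}}\Big).$$

We assume $N(\psi^{ij})>0$, since otherwise the potential factorizes. We say that the model has *extremal labels* if one can select two labels for each variable such that all these maxima are attained on the selected labels.

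An example is $\psi^{ij}=\exp(w_{ij}\,\delta(x_i,x_j))$, where the weights have either sign and $\delta\ge0$ is a common symmetric function that vanishes on the diagonal. One selects a pair of labels maximizing $\delta$. This covers Potts, truncated linear and truncated quadratic potentials.

**Theorem 5.1** *Suppose that a positive pairwise model has extremal labels and $\rho(A)>1$. Then there are positive local evidence, a round-robin order and initial messages for which standard LBP does not converge.*

**Proof.** We work on the core, since the constant messages entering it can be divided out of the evidence. Call the selected labels $\pm1$. Moving a single-variable function between a pair-potential and the evidence multiplies each message by a fixed function and commutes with every update. So we may assume that $\psi^{ij}=\exp(J_{ij}x_ix_j)$ on the selected labels, with $\tanh|J_{ij}|=N(\psi^{ij})$.

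Let $f$ and $\pi$ belong to this binary model with $\theta=0$, and choose $v>0$ as in (6). Give evidence 1 to the selected labels and $\varepsilon$ to all others. Let $\nu^e$ denote the half log-ratio of a factor-to-variable message at the selected labels. Start with factor-to-variable messages having $\nu=v$, and with variable-to-factor messages computed from ones having $\nu=-v$.

Ratios of entries of factor-to-variable messages are bounded independently of $\varepsilon$ and of time. Every variable-to-factor message therefore has mass $O(\varepsilon)$ outside the selected labels. The proof of Lemma 3.2 now gives

$$\nu_n^e=f^e(\nu_{n-d(e)})+O(\varepsilon),$$

uniformly in $n$. For small $\varepsilon$, the strict inequality (6), the parity relation (7) and induction along (8) yield $(-1)^{n+1}\nu_n\ge v$ for all $n$. □

## 6 Discussion and conclusions

### 6.1 Comparison with other work

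Tatikonda and Jordan [4] proved that uniqueness of the Gibbs measure on the computation tree implies convergence of LBP. Sufficient conditions for other schedules were given by Taga and Mase [7] and by Elidan, McGraw and Koller [6]. The nested boxes of Lemma 3.1(a) are a standard device for asynchronous iterations [13]. The new part of Theorem 3.1 is the converse. It needs only one round-robin order and holds for all parameter values, including critical ones.

The closest sharpness result we know of is that of [3], for purely ferromagnetic or purely antiferromagnetic couplings without local evidence. Corollary 3.1 covers every sign pattern. Proposition 3.1 shows that this would be false for parallel updates, which can converge globally with $\rho(A)$ of the order of the square root of the degree.

The idea of cancelling signs by reading values of different ages goes back to Chazan and Miranker [8]. They showed that a linear iteration with matrix $B$ converges under all admissible delay patterns exactly when $\rho(|B|)<1$. In their model an adversary chooses the age of each value read, whereas our updates always read the current values. Lemma 3.2 shows that an ordinary sweep over the factor graph already produces the required lags. Proposition 4.1 shows that this is not automatic.

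Ruozzi and Tatikonda [9] characterize walk-summability of Gaussian models through two-fold covers. Similarly, (5) describes a fixed point on the two-fold cover that crosses the repulsive edges, and $\pi$ realizes that fixed point as an orbit on $G$ itself. The passage between the quadratic form and the matrix (4) in Lemma 4.2 is the Ihara–Bass correspondence, which Watanabe and Fukumizu [10] applied to LBP.

### 6.2 Comparison with empirical results

Figure 2 of [1] concerns a periodic $10\times10$ grid without local evidence. For mixed signs it shows a gap between the spectral radius condition and the observed convergence of parallel LBP. By Corollary 3.1 and Theorem 4.1, for every instance of that model $\rho(A)=1$ is the exact boundary of global convergence under all fair schedules, in both implementations. Any guarantee inside the gap must therefore restrict the schedule or the initial messages. Our schedules are worst cases, and we make no claim about random or residual-based orders.

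### 6.3 Open questions

The best constant in the first part of Theorem 4.1 lies between $1.0001$ and $2$, and we have not determined it. We also do not know whether such a constant exists if condensed LBP is restricted to round-robin schedules. The exact threshold remains open for pairwise models without extremal labels and for factors of more than two variables.
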